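# On the Kurdyka–Łojasiewicz Property at Large Scales and the Length of Subgradient Curves on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a gradient curve confined to a ball of radius $R$ has length $O(R)$ if the function is convex, and also if it is a polynomial of bounded degree. Both statements fail in negative curvature. We prove that convexity and algebraicity together restore the linear law.

Let $M$ be a symmetric Hadamard manifold, realized as a semialgebraic totally geodesic submanifold of the positive definite matrices. We consider convex semialgebraic functions on $M$. We also allow nondecreasing convex semialgebraic functions of finitely many convex functions, each of which is semialgebraic or the logarithm of a semialgebraic function. On every ball of radius $R$, such a function satisfies the Kurdyka–Łojasiewicz inequality with a desingularizing function bounded by $\kappa R$. The constant $\kappa$ depends only on $M$ and on the number and degrees of the defining polynomials.

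It follows that the subgradient curves and proximal sequences of these functions are uniform quasi-geodesics. For two intersecting closed convex semialgebraic sets, the alternating projection iterates lying in one of the sets form a path of length at most a constant times the initial distance to the intersection. For arbitrary convex functions on hyperbolic space, in contrast, the worst-case length is of order $\sinh R$ in every dimension at least two.

**Keywords** Kurdyka–Łojasiewicz inequality · Error bounds · Subgradient curves · Convex feasibility problem · Hadamard manifolds · O-minimal structures

**Mathematics Subject Classification** 90C25 · 53C35 · 14P10 · 65K10

## 1 Introduction

The Kurdyka–Łojasiewicz (KL) inequality [21] bounds the length of descent trajectories by the variation of a desingularizing function $\varphi$. For convex functions, Bolte et al. [9] showed that it is equivalent to an error bound whenever the residual function has moderate behavior. Cruz Neto, Melo, Sousa and Souza [13] carried this equivalence to Hadamard manifolds. They applied it to the gradient method for convex feasibility problems, assuming regularity of the sets and compactness of their intersection.

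Existence of $\varphi$ near a solution is enough for convergence. To bound the distance that a method travels from an arbitrary starting point, one must know how $\varphi$ grows with the size of the region. In $\mathbb R^n$ there are two independent reasons for a trajectory in a ball of radius $R$ to have length $O(R)$. One is convexity, by Manselli and Pucci [23]; see also [7, 15]. The other is algebraicity, by the talweg method of Kurdyka [21] and D'Acunto and Kurdyka [14].

The known Riemannian estimates are much weaker. Daniilidis et al. [16] proved that bounded self-contracted curves have finite length. Ohta [24, Theorem 3.3] bounded this length in terms of the volume of a neighborhood of the curve, which gives a bound exponential in $R$ in negative curvature. The talweg method, applied in matrix coordinates, also gives an exponential bound. For Kempf–Ness functions, Bürgisser et al. [11] used the gradient flow to bound the distance to an approximate minimizer in terms of the accuracy and the weight margin. We know of no earlier bound linear in $R$ for a class like the one studied here.

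The aim of this paper is to prove such a bound on symmetric Hadamard manifolds, for the *admissible* functions of Definition 3.1. These include all proper lower semicontinuous convex semialgebraic functions. They also include the objectives of weighted means and medians, total variation denoising, Tyler's estimator and the Brascamp–Lieb problem. The main results are the following.

- On a ball of radius $R$, an admissible function has a desingularizing function bounded by $\kappa R$ (Theorem 4.1). The constant depends on the complexity of the function, but not on its coefficients, weights or data points. Our proof does not give its numerical value.
- For admissible functions with a unique minimizer, global error bounds and global KL inequalities are equivalent up to a constant factor, without moderate behavior (Corollary 4.1).
- Every arc of a subgradient curve of an admissible function has length at most $\kappa$ times the distance between its endpoints. The same holds for proximal sequences (Theorem 4.2).
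- Neither hypothesis suffices alone. For convex functions on $\mathbb H^k$, $k\ge2$, the sharp order is $\sinh R$, and it is attained by functions definable in an o-minimal structure (Proposition 4.1). A rational quasiconvex function can also have exponentially long trajectories.
- For consistent feasibility problems with admissible sets, we obtain linear length bounds without regularity or compactness. They apply to the gradient method with suitably bounded stepsizes and to alternating projections between two sets (Theorems 5.1 and 5.2).

Section 2 contains the background. Section 3 introduces admissible functions and proves a slope estimate for them. The main theorem is proved in Sect. 4 and applied to feasibility problems in Sect. 5. Section 6 concludes.

## 2 Notation and Basic Concepts

### 2.1 Hadamard Manifolds

Let $\mathbb P_n$ be the manifold of real positive definite $n\times n$ matrices, with norm $\|v\|_x=\|x^{-1/2}vx^{-1/2}\|_F$; see [6, 10]. Unless stated otherwise, $M$ is a closed, connected, totally geodesic and semialgebraic submanifold of $\mathbb P_n$. Every symmetric Hadamard manifold has this form after a constant rescaling of its irreducible factors [19]. Products of such manifolds have the same form, through block diagonal matrices.

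If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $x^{-1}y$, then $d(x,y)^2=\sum_i\log^2\lambda_i$. The function $T(x,y)=\max\{\lambda_1,1/\lambda_n\}$ is semialgebraic, and
$$\log T\le d\le\sqrt n\,\log T. \tag{1}$$
The midpoint $x\#x'$ is the matrix geometric mean. By its monotonicity, $y\preceq\alpha x$ and $y'\preceq\beta x'$ imply $y\#y'\preceq\sqrt{\alpha\beta}\,x\#x'$. Hence $\log\lambda_1$ and $\log T$ are jointly convex in $(x,y)$. Convexity on $M$ always means geodesic convexity.

We write $\iota_C$ for the indicator function of $C$, and $P_C$ for the projection onto a closed convex set $C$. The slope of a proper, lower semicontinuous (lsc) convex function $f$ at $x\in\operatorname{dom}f$ is
$$|\partial f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{d(x,y)}=\limsup_{y\to x}\frac{(f(x)-f(y))_+}{\|y-x\|_x}. \tag{2}$$
For real-valued $f$ it is the least norm of a subgradient [13, Corollary 3.2]. Convexity gives
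$$f(x)-f(y)\le|\partial f|(x)\,d(x,y),\qquad y\in M. \tag{3}$$

The subgradient curve $\chi$ starting at a point of $\operatorname{dom}f$ has the following properties; see [1, Theorems 2.4.15 and 4.0.4] and [3, Chapter 5].

**(F1)** The function $f\circ\chi$ is continuous and decreases to $\inf f$, and $|\partial f|\circ\chi$ is nonincreasing.

**(F2)** Both $\chi$ and $f\circ\chi$ are locally Lipschitz on $(0,\infty)$. Almost everywhere, $\|\chi'\|=|\partial f|(\chi)$ and $(f\circ\chi)'=-|\partial f|(\chi)^2$.

**(F3)** The curve is self-contracted: $t\mapsto d(\chi(t),\chi(t_1))$ is nonincreasing on $[0,t_1]$. This follows from the evolution variational inequality.

Suppose that $f$ attains its minimum. A *desingularizing function* for $f$ is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$, of class $C^1$ on $(0,\infty)$, such that $\varphi(0)=0$ and
$$\varphi'(f(x)-\min f)\,|\partial f|(x)\ge1$$
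whenever $f(x)>\min f$ and the slope is finite. With $\inf\emptyset=\infty$, put
$$\sigma_f(s)=\inf\{|\partial f|(x):\ f(x)=\min f+s\},\qquad \Phi_f(s)=\int_0^s\frac{dt}{\sigma_f(t)}.$$
By (F1), $\sigma_f$ is nondecreasing on $(0,\infty)$. The next fact is standard; compare [8].

**Lemma 2.1** *If $\Phi_f$ is finite, then $f$ has a desingularizing function $\varphi\le2\Phi_f$.*

*Proof* The function $\Phi_f$ is concave and nondecreasing, and so is $\varphi(s)=2\int_{1/2}^1\Phi_f(\tau s)\,d\tau/\tau$. Moreover $\varphi\le2\Phi_f$, and $\varphi'(s)=2(\Phi_f(s)-\Phi_f(s/2))/s\ge1/\sigma_f(s)$. □

### 2.2 Definable Families

We use two o-minimal structures [17]. The structure $\mathbb R_{\rm an}$ contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. The larger structure $\mathbb R_{\rm an,exp}$ also contains the unrestricted exponential and logarithm. Both are closed under first-order definitions.

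A family $(h_p)_{p\in\mathbb R^k}$ of partially defined functions of one variable is *definable* if $(p,t)\mapsto h_p(t)$ is definable. We need two facts, in which $N$ and $Q$ depend only on the family.

**(O1)** In either structure, the sets of a definable family of subsets of $\mathbb R$ have at most $N$ components. After removing at most $N$ points, each function of a definable family is $C^2$ and monotone on every remaining interval [17].

**(O2)** For a family definable in $\mathbb R_{\rm an}$, there is a finite set $Q\subset\mathbb Q$ with the following property. The domain of each $h_p$ splits into at most $N$ points and intervals, and on each interval
$$h_p(t)=A\,|t-\theta|^q\,U(t),\qquad A,\theta\in\mathbb R,\quad q\in Q,\quad \tfrac12\le U\le2.$$
This is the preparation theorem [18, 22], combined with (O1).

The next lemma says that the functions of such a family cannot imitate an exponential or a logarithm for long.

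**Lemma 2.2** *Let $(h_p)$ be definable in $\mathbb R_{\rm an}$. There are $c,K>0$ such that the following hold for every $p$.*

(i) *If $h_p>0$ on an interval $J$ and $\log h_p(t')-\log h_p(t)\ge L(t'-t)$ for all $t<t'$ in $J$, then $L|J|\le K$.*

(ii) *Suppose that $H(u)=h_p(e^u)$ is $C^2$ on an interval $J$, with $H'\neq0$ and $|(\log|H'|)'|\le c$. Then $|J|\le K$.*

*Proof* We may take $J$ compact.

(i) Some subinterval of length at least $|J|/(2N)$ carries a representation (O2) and lies on one side of $\theta$. On the half of it farther from $\theta$, the quantity $|t-\theta|$ varies by a factor at most $2$. The oscillation of $\log h_p$ there is therefore bounded by a constant. It is also at least $L|J|/(4N)$.

(ii) If $|u-\log|\theta||\ge1$, then $\log|e^u-\theta|$ differs from $\max\{u,\log|\theta|\}$ by at most $1$. So, after enlarging $N$ and adding $0$ to $Q$, (O2) has this consequence for any family $(k_p)$ definable in $\mathbb R_{\rm an}$:

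$(*)$ An interval on which $k_p(e^u)\ne0$ splits into at most $N$ pieces. Each piece either has length at most $2$, or has an exponent $q\in Q$ such that $\log|k_p(e^u)|-qu$ oscillates by at most $N$ on it.

Choose $N$ and $Q$ valid for both families $t\,h_p'(t)$ and $h_p(t)-b$, where $b$ is an additional parameter. Choose $c>0$ with $2c\le|q|$ for all nonzero $q\in Q$.

Apply $(*)$ to $H'$ on $J$. A piece with $q\ne0$ has length at most $N/c$. It remains to bound the length of a piece $[\alpha,\beta]$ with $q=0$. On it, $|H'|$ varies by a factor at most $e^N$. Hence
$$\log|H(u)-H(\alpha)|-\log(u-\alpha)$$
oscillates by at most $N$ on $(\alpha,\beta]$.

Assume $\beta>\alpha+1$, and apply $(*)$ to $H-H(\alpha)$ on $[\alpha+1,\beta]$. On a new piece of length $l$, the oscillation of $\log(u-\alpha)$ is at most $\log(1+l)$. If the piece has exponent $0$, this oscillation is also at most $2N$. If it has exponent $q\ne0$, then $|q|l\le2N+\log(1+l)$, which bounds $l$. So the oscillation is bounded on every piece. Summing over the pieces bounds $\log(\beta-\alpha)$. □

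## 3 Admissible Convex Functions on Symmetric Hadamard Manifolds

A function on $M$ or on $\mathbb R^m$ is *semialgebraic of complexity at most $D$* if its epigraph is cut out of $M\times\mathbb R$, respectively $\mathbb R^{m+1}$, by a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The coefficients are unrestricted.

**Definition 3.1** The class $\mathcal F_D(M)$ consists of the proper functions
$$f=a_0+\psi(a_1,\dots,a_m),\qquad m\le D,$$
where:

- $a_0:M\to\mathbb R\cup\{+\infty\}$ is lsc, convex and semialgebraic;
- each $a_i:M\to\mathbb R$, $i\ge1$, is convex, and either $a_i$ or $e^{a_i}$ is semialgebraic;
- $\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lsc, convex, semialgebraic and nondecreasing in each variable;
- all the semialgebraic functions above have complexity at most $D$.

Such functions are lsc and convex, and we call them *admissible*. The $a_i$ of the second kind are the *logarithmic terms*. We collect them in a vector $\ell(x)$.

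The composition rule is the one used in disciplined convex programming; see [12] for the geodesic setting. By the Tarski–Seidenberg theorem, a proper sum of two functions in $\mathcal F_D$ lies in $\mathcal F_{D'}$, where $D'$ depends only on $M$ and $D$. From now on, $\lesssim$ denotes an inequality up to a factor depending only on $M$ and $D$.

**Example 3.1** The distance is admissible on $M\times M$. Put $a_k=\log(\lambda_1\cdots\lambda_k)$ for $k\le n$, and $a_{n+1}=-a_n$. The function $a_k$ is $\log\lambda_1$ evaluated on $k$-th exterior powers. Exterior powers preserve geodesics, so $a_k$ is convex. The function $a_{n+1}$ is affine. Summation by parts gives
$$d=\max_{\substack{v_1\ge\dots\ge v_n\\ \|v\|\le1}}\Big\{\sum_{k<n}(v_k-v_{k+1})a_k+(v_n)_+\,a_n+(-v_n)_+\,a_{n+1}\Big\}.$$
The right side is a nonnegative, nondecreasing, convex semialgebraic function of $(a_1,\dots,a_{n+1})$.

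Consequently $d^2$ and the indicator functions of balls are admissible, with complexity independent of center and radius. So are $\sum_iw_i\,d(\cdot,p_i)$, $\sum_iw_i\,d^2(\cdot,p_i)$ and the total variation functionals of [5]. Their complexity depends on the number of terms, but not on the points or on the weights $w_i\ge0$.

**Example 3.2** On $\mathbb P_n$, the functions $\pm\log\det x$ and $\log\det(A^{\top}x^{\pm1}A)$, with $A$ of full column rank, are logarithmic terms. Their nonnegative combinations include Tyler's objective, the Brascamp–Lieb objectives with arbitrary exponents, and the Busemann functions. The Kempf–Ness functions of rational representations [11] are logarithmic terms as well.

**Lemma 3.1** *The logarithmic terms of functions in $\mathcal F_D(M)$ are Lipschitz, with a constant depending only on $M$ and $D$.*

*Proof* Let $a$ be such a term and fix $o\in M$. The function $t\mapsto\max\{e^{a(x)}:T(o,x)\le t\}$ belongs to a semialgebraic family determined by $M$ and $D$. By (O2), it is $O(t^\Lambda)$ as $t\to\infty$, with $\Lambda\ge0$ depending only on the family. By (1), $a\le\Lambda\,d(o,\cdot)+\text{const}$. Every geodesic segment extends to a ray, so convexity shows that $a$ is $\Lambda$-Lipschitz. □

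The next estimate replaces the distance in (3) by the variation of the logarithmic terms. It is in the spirit of the coefficient-free estimates for Kempf–Ness functions in [11, Sect. 3.4] and for exponential sums in [4, Theorem 1.5].

**Proposition 3.1** *There is $K_1=K_1(M,D)\ge1$ such that, for all $f\in\mathcal F_D(M)$ and $x,z\in\operatorname{dom}f$,*
$$f(x)-f(z)\le K_1\big(1+\|\ell(x)-\ell(z)\|_\infty\big)\,|\partial f|(x).$$

*Proof* For $\tau\in[0,1]$ let
$$W_\tau=\{y\in M:\ a_i(y)\le(1-\tau)a_i(x)+\tau a_i(z),\ \ i=0,\dots,m\}.$$
This set is closed, and it contains the point at parameter $\tau$ of the geodesic from $x$ to $z$. Since $\psi$ is convex and nondecreasing,
$$f(y)\le(1-\tau)f(x)+\tau f(z),\qquad y\in W_\tau. \tag{4}$$

Put $\tau_0=(1+\|\ell(x)-\ell(z)\|_\infty)^{-1}$ and
$$h(t)=\min\{T(x,y):\ y\in W_{\tau_0t}\},\qquad t\in[0,1].$$
The functions $a_i$ and $\log T(x,\cdot)$ are convex. Hence $\log h$ is convex, and $\log h(0)=0$.

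For a logarithmic term, the constraint defining $W_{\tau_0t}$ reads
$$e^{a_i(y)}\le e^{a_i(x)}e^{t\beta_i},\qquad \beta_i=\tau_0\,(a_i(z)-a_i(x))\in[-1,1].$$
It involves only the semialgebraic function $e^{a_i}$ and the exponential restricted to $[-1,1]$. Regard $x$, $z$, $\tau_0$, the $\beta_i$ and all polynomial coefficients as independent parameters. There are finitely many Boolean formulas of complexity at most $D$. So $h$ belongs to a family definable in $\mathbb R_{\rm an}$ that depends only on $M$ and $D$.

By convexity, the difference quotients of $\log h$ on $[1/2,1]$ are at least $2\log h(1/2)$. Lemma 2.2(i) gives $\log h(1/2)\le K$. By (1), there is $y\in W_{\tau_0/2}$ with $d(x,y)\le\sqrt nK$. Now (4) and (3) yield
$$\frac{\tau_0}2\,(f(x)-f(z))\le f(x)-f(y)\le\sqrt nK\,|\partial f|(x).\qquad\square$$

## 4 KL Inequality, Error Bounds and Length of Subgradient Curves

**Theorem 4.1** *There is $\kappa=\kappa(M,D)$ with the following property. Let $f\in\mathcal F_D(M)$, let $B$ be a closed ball of radius $R>0$ meeting $\operatorname{dom}f$, and put $g=f+\iota_B$. Then*
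$$\int_0^\infty\frac{ds}{\sigma_g(s)}\le\frac\kappa2R .$$
*Consequently $g$ has a desingularizing function $\varphi\le\kappa R$. In particular,*
$$\varphi'\big(f(x)-\min\nolimits_Bf\big)\,|\partial f|(x)\ge1$$
*at every $x\in B$ with $f(x)>\min_Bf$ and finite slope.*

As in [8, 14, 21], we follow a talweg, that is, a curve through the points of least slope on the level sets. In the Euclidean proof one bounds its length. Here a curve of bounded complexity in $B$ can be exponentially long, so we estimate two other quantities: the variation of $\ell$ along the talweg, and a truncated length.

*Proof* The last two assertions follow from the first, from Lemma 2.1, and from $|\partial g|\le|\partial f|$ on $B$.

By Example 3.1, after enlarging $D$ we have $g\in\mathcal F_D(M)$. From now on $\ell$ denotes the logarithmic terms of $g$. Assume $\min g=0$ and write $\sigma=\sigma_g$. By (3), $\sigma(s)\ge s/(2R)$. We may assume that $\sigma$ is finite somewhere, and we put $s_*=\sup\{s:\sigma(s)<\infty\}$.

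*Step 1: the talweg.* For $0<s<s_*$ and $\lambda<\infty$, the set $\{g=s,\ |\partial g|\le\lambda\}$ is compact. Indeed, suppose that points $x_j$ of this set converge to $x$. By (3), $g(y)\ge s-\lambda d(x,y)$ for all $y$. Together with lower semicontinuity, this gives $g(x)=s$ and $|\partial g|(x)\le\lambda$.

So the minimizers of the slope on $\{g=s\}$ form a nonempty compact set. Let $\xi(s)$ be its least point in the lexicographic order of matrix entries. By (2), $\xi$ has a first-order definition in terms of $g$. It therefore belongs to a family definable in $\mathbb R_{\rm an,exp}$ that depends only on $M$ and $D$.

For $u\in I=(-\infty,\log s_*)$ put
$$\gamma(u)=\xi(e^u),\qquad\rho(u)=\frac{e^u}{\sigma(e^u)}.$$
We must show that $\int_I\rho\,du\lesssim R$.

Let $o$ be the center of $B$, and let $H_{ij}(u)$ be the entries of $o^{-1/2}\gamma(u)\,o^{-1/2}$. This matrix has its eigenvalues in $[e^{-R},e^R]$, so
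$$|H_{ij}-\delta_{ij}|\le e^R-1. \tag{5}$$
Apply (3) to $\gamma(u)$ and $\gamma(u')$, and let $u'\uparrow u$. Wherever $\gamma$ is differentiable, we obtain
$$\rho(u)\le\|\gamma'(u)\|_{\gamma(u)}\le e^R\sum_{i,j}|H_{ij}'(u)|. \tag{6}$$
By (O1), with $o$ as a further parameter, each $H_{ij}$ has a bounded number of intervals of monotonicity. If $R\le1$, then (5) and (6) already give $\int_I\rho\lesssim R$. Assume from now on that $R\ge1$.

*Step 2: reduction to a truncated integral.* By Lemma 3.1, each component of $\ell\circ\gamma$ takes its values in an interval of length $\lesssim R$. By (O1), it has a bounded number of continuous monotone pieces. Thus its total variation, jumps included, is $\lesssim R$. Writing $\Delta(u)=\|\ell(\gamma(u))-\ell(\gamma(u-1))\|_\infty$, we get
$$\int_I\Delta(u)\,du\lesssim R. \tag{7}$$

Proposition 3.1, applied to $\gamma(u)$ and $\gamma(u-1)$, gives $\rho\le2K_1(1+\Delta)$. Where $\rho\ge4K_1$, this implies $\rho\le4K_1\Delta$. Hence, everywhere on $I$,
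$$\rho\le4K_1\big(\Delta+\min\{1,\rho\}\big).$$
By (6) and (7), it is enough to prove, for each entry $H=H_{ij}$, that
$$\int_I\min\{1,\ e^R|H'(u)|\}\,du\lesssim R. \tag{8}$$

*Step 3: the talweg consists of $O(R)$ pieces from one $\mathbb R_{\rm an}$-family.* By the first paragraph of Step 2, $I$ splits into $\lesssim R$ points and intervals on which every component of $\ell\circ\gamma$ oscillates by at most $1$. Let $J$ be one of these intervals. Choose $u_0\in J$, and set
$$b=\ell(\gamma(u_0)),\qquad V=\{y\in M:\ \|\ell(y)-b\|_\infty<2\}.$$
The set $V$ is open and contains $\gamma(J)$. With $r_i=e^{b_i}$, it is defined by the semialgebraic conditions $e^{-2}<e^{\ell_i(y)}/r_i<e^2$. On $V$ we have
$$\ell_i(y)=b_i+\log\big(e^{\ell_i(y)}/r_i\big),$$
and this uses the logarithm only on $[e^{-2},e^2]$.

Regard $b_i$ and $r_i$ as independent parameters. Then $g|_V$ belongs to a family definable in $\mathbb R_{\rm an}$ that depends only on $M$ and $D$. The slope is a local quantity, so the same holds for $|\partial g|$ on $V$.

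For $\log s\in J$, the point $\xi(s)$ lies in $V$. It is therefore also the lexicographically least minimizer of the slope on $\{g=s\}\cap V$. Consequently, on $J$ we have $H(u)=h_p(e^u)$ for some parameter $p$, where the family $(h_p)$ is definable in $\mathbb R_{\rm an}$ and depends only on $M$ and $D$. Let $c$ and $K$ be its constants in Lemma 2.2.

*Step 4: proof of (8).* Apply (O1) in $\mathbb R_{\rm an,exp}$ on the whole of $I$. Up to finitely many points, $I$ splits into a bounded number of open intervals $E$ on which $H$ is $C^2$ and one of the following holds, where $w=\log|H'|$:

(a) $H'\equiv0$;

(b) $H'\ne0$ and $|w'|\le c$;

(c) $H'\neq0$, and either $w'>c$ throughout or $w'<-c$ throughout.

Intervals of type (a) contribute nothing to (8).

If $E$ has type (b), then Lemma 2.2(ii) gives $|E\cap J|\le K$ for every interval $J$ of Step 3. Hence $|E|\lesssim R$.

If $E$ has type (c), then $H$ is monotone on $E$, so $\int_E|H'|\le2e^R$ by (5). The part of $E$ where $w>R$ therefore has measure at most $2$. On the rest of $E$ we use $w$ as the variable of integration, and obtain a contribution of at most
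$$\frac1c\int_{-\infty}^R\min\{1,e^{R+w}\}\,dw=\frac{1+2R}c .$$

Summing over the boundedly many intervals $E$ proves (8). □

Our first consequence concerns error bounds. The condition of moderate behavior, $s\omega'(s)\ge c\,\omega(s)$, fails at large scales for quite ordinary functions. For example, the best residual function of $\cosh d(o,\cdot)-1$ on hyperbolic space is $\omega(s)=\operatorname{arccosh}(1+s)$.

**Corollary 4.1** *Let $f\in\mathcal F_D(M)$ have minimum value $0$, attained on a bounded set $M^*$. Suppose that $\operatorname{dist}(x,M^*)\le\omega(f(x))$ on $\operatorname{dom}f$, with $\omega$ finite and nondecreasing. Then $f$ has a desingularizing function on all of $M$ with*
$$\varphi(s)\le\kappa\,\big(\omega(s)+\operatorname{diam}M^*\big),\qquad s>0.$$
*Conversely, every desingularizing function $\varphi$ of $f$ satisfies $\operatorname{dist}(x,M^*)\le\varphi(f(x))$.*

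*Proof* Fix $s$. Let $B$ be a ball centered in $M^*$, of radius $R>\omega(s)+\operatorname{diam}M^*$. It contains $\{f\le s\}$, so $\sigma_f\ge\sigma_{f+\iota_B}$ on $(0,s]$. Theorem 4.1 gives $\Phi_f(s)\le\kappa R/2$. Let $R$ decrease to its lower bound and apply Lemma 2.1.

The converse is the usual argument [9, 13]. By (F2), $\|\chi'\|\le-(\varphi\circ f\circ\chi)'$ until $\chi$ reaches $M^*$. So the curve starting at $x$ has length at most $\varphi(f(x))$, and its limit lies in $M^*$. □

**Theorem 4.2** *Let $f\in\mathcal F_D(M)$. It need not be bounded below.*

(i) *Every subgradient curve starting in $\operatorname{dom}f$ satisfies*
$$\int_{t_0}^{t_1}\|\chi'(t)\|\,dt\le\kappa\,d(\chi(t_0),\chi(t_1)),\qquad0\le t_0<t_1.$$

(ii) *Let $x^0\in\operatorname{dom}f$ and $x^{k+1}=\operatorname{argmin}\{f+d^2(x^k,\cdot)/(2\lambda_k)\}$, with arbitrary $\lambda_k>0$. Then*
$$\sum_{k=i}^{j-1}d(x^k,x^{k+1})\le\kappa\,d(x^i,x^j),\qquad i<j.$$

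*Proof* (i) By (F3), the arc lies in the ball $B$ with center $\chi(t_1)$ and radius $R=d(\chi(t_0),\chi(t_1))$. We may assume $R>0$. Let $\varphi$ be given by Theorem 4.1, and let $\mu=\min_Bf$. While $f(\chi)>\mu$, (F2) gives
$$-\frac d{dt}\varphi(f(\chi)-\mu)=\varphi'(f(\chi)-\mu)\,|\partial f|(\chi)^2\ge\|\chi'\|.$$
If the value $\mu$ is reached, the curve is constant from then until $t_1$. Integration proves (i).

(ii) We use the comparison between proximal steps and subgradient curves from [8]. The point $x^{k+1}$ is the projection of $x^k$ onto $\{f\le f(x^{k+1})\}$, and this set contains $x^j$ when $k<j$. So $x^i,\dots,x^j$ lie in the ball $B$ with center $x^j$ and radius $d(x^i,x^j)$, which we may assume positive.

Take $\varphi$ and $\mu$ for this ball. Follow the subgradient curve of $f+\iota_B$ from $x^k$ down to the level $f(x^{k+1})$, passing to the limit if that level is $\mu$. The computation in (i) gives
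$$d(x^k,x^{k+1})\le\varphi(f(x^k)-\mu)-\varphi(f(x^{k+1})-\mu).$$
Summing over $k$ finishes the proof. □

We now determine what happens for arbitrary convex functions on the hyperbolic space $\mathbb H^k$ of curvature $-1$. For $k=2$, an upper bound of the order below also follows from the perimeter estimate of Giannotti and Spiro [20]. In higher dimensions, the exponent does not grow with $k$, unlike that of a volume bound.

**Proposition 4.1** *Let $k\ge2$. There is $c_k$ such that, for every proper lsc convex function on $\mathbb H^k$, an arc of a subgradient curve with endpoints at distance $R$ has length at most $c_k\sinh R$. For arbitrarily large $R$, some real-analytic convex function, definable in $\mathbb R_{\rm an,exp}$, has such an arc of length at least $\frac45\sinh R$.*

*Proof* Use the hyperboloid model, with points $x=(x_0,\bar x)$ and with the final point of the arc at $(1,0)$. We have
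$$\|\bar x-\bar y\|^2=(x_0-y_0)^2+2\,(\cosh d(x,y)-1).$$
By (F3), the coordinate $x_0$ is nonincreasing along the arc. So both terms on the right are nonincreasing as $x$ moves along the arc toward a later point $y$. The image of the arc under $x\mapsto\bar x$ is therefore self-contracted in $\mathbb R^k$, with diameter at most $2\sinh R$. A Euclidean self-contracted curve has length at most a dimensional constant times its diameter [15, 23]. Since $d(x,y)\le\|\bar x-\bar y\|$, the upper bound follows.

For the lower bound, use the half-space model with first horizontal coordinate $x$ and height $y$. Let
$$f=\frac{e^{-x}+\delta}{y},\qquad \delta=e^{-LY},$$
where $L>1$ is fixed and $Y$ is large. In these coordinates, the Riemannian Hessian of $f$ is $(f/y^2)\,\mathrm{Id}+(e^{-x}/y)\,dx^2$. Hence $f$ is convex.

The gradient curve from $(x,y)=(0,Y)$ stays in the $(x,y)$-plane and solves $x'=ye^{-x}$, $y'=e^{-x}+\delta$. Both coordinates increase without bound, and
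$$x+\delta(e^x-1)=\tfrac12(y^2-Y^2).$$
When $x=LY$, we have $y\le Y+L+1$. The length traveled by then is at least $LY/(Y+L+1)$, which tends to $L$ as $Y\to\infty$.

Stop the curve when $y=LY$. At that point, $LY\le x\le LY+2\log(LY)$. Dilation by $1/Y$ is an isometry, so the distance between the endpoints tends to $R_L=d((0,1),(L,L))$. Finally, $\cosh R_L=L+1/(2L)$ gives $L\ge\frac2{\sqrt5}\sinh R_L>\frac45\sinh R_L$. □

**Example 4.1** Convexity cannot be weakened to quasiconvexity in Theorem 4.2. The rational function $-x$ on the upper half-plane has convex sublevel sets. Its gradient curves are horocycles, and a horocyclic arc with endpoints at distance $R$ has length $2\sinh(R/2)$.

## 5 Application to Convex Feasibility Problems

Let $C_1,\dots,C_q\subset M$ be closed convex sets with $\iota_{C_i}\in\mathcal F_D(M)$, and assume that $C=\bigcap_iC_i\neq\emptyset$. For suitable $D$, this covers closed convex semialgebraic sets and Riemannian balls. Given a starting point $x^0\notin C$, put
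$$z=P_C(x^0),\qquad R=\operatorname{dist}(x^0,C).$$
We will use the inequality
$$\langle\exp_p^{-1}x,\exp_p^{-1}y\rangle\le0\qquad\text{for }p=P_{C_i}(x)\text{ and }y\in C_i. \tag{9}$$

### 5.1 Gradient Method

Following [9, 13], let $f=\frac12\sum_i\alpha_i\operatorname{dist}^2(\cdot,C_i)$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Its gradient is $-\sum_i\alpha_i\exp_x^{-1}P_{C_i}(x)$.

**Theorem 5.1** *There is $\kappa_1=\kappa_1(M,D,q)$ with the following property. Let $\alpha\in(0,1)$, and let $x^{k+1}=\exp_{x^k}(-t_k\operatorname{grad}f(x^k))$, where $0<t_k\le1/(1+R)$ and*
$$f(x^{k+1})\le f(x^k)-\alpha t_k\|\operatorname{grad}f(x^k)\|^2 .$$
*Then $\sum_kd(x^k,x^{k+1})\le\kappa_1R/\alpha$. If $\sum_kt_k=\infty$, the limit of the sequence belongs to $C$.*

*Proof* The function
$$G(x,y_1,\dots,y_q)=\tfrac12\sum_i\alpha_id^2(x,y_i)+\sum_i\iota_{C_i}(y_i)$$
is admissible on $M^{q+1}$, with complexity independent of the weights. Put $\hat x=(x,P_{C_1}x,\dots,P_{C_q}x)$. Then $G(\hat x)=f(x)$. The convexity of $d^2$ and (9) give $|\partial G|(\hat x)\le\|\operatorname{grad}f(x)\|$.

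If $d(x,z)\le R$, then $d(\hat x,\hat z)\le\sqrt{q+1}\,R$. Theorem 4.1 therefore provides a concave $\varphi\le\kappa_1R$ such that
$$\varphi'(f(x))\,\|\operatorname{grad}f(x)\|\ge1\qquad\text{whenever }d(x,z)\le R\text{ and }f(x)>0. \tag{10}$$

We check that the iterates stay in this ball. The curvature of $M$ is at least $-1$. By the comparison inequality of Zhang and Sra [25], a geodesic triangle with sides $a,b,c$, and angle $A$ opposite to $a$, satisfies
$$a^2\le\frac c{\tanh c}\,b^2+c^2-2bc\cos A .$$
Suppose that $d(x^k,z)\le R$. Using $c/\tanh c\le1+c$, the bound $\|\operatorname{grad}f\|^2\le2f$ and the convexity of $f$, we obtain
$$d^2(x^{k+1},z)\le d^2(x^k,z)-2t_k\big(1-(1+R)t_k\big)f(x^k)\le R^2.$$

By (10) and concavity,
$$\varphi(f(x^k))-\varphi(f(x^{k+1}))\ge\alpha\,d(x^k,x^{k+1}),$$
and summation gives the length bound. Finally, $\sum_kt_k\|\operatorname{grad}f(x^k)\|^2<\infty$. So if $\sum_kt_k=\infty$, the gradient vanishes at the limit, which then belongs to $C$. □

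### 5.2 Alternating Projections

**Theorem 5.2** *Let $q=2$ and $x^0\in C_1$, and put $y^k=P_{C_2}(x^k)$ and $x^{k+1}=P_{C_1}(y^k)$. There is $\kappa_2=\kappa_2(M,D)$ such that*
$$\sum_{k\ge0}d(x^k,x^{k+1})\le\kappa_2\operatorname{dist}(x^0,C_1\cap C_2).$$

*Proof* We follow the descent scheme of [2]. Let
$$G(x,y)=\tfrac12d^2(x,y)+\iota_{C_1}(x)+\iota_{C_2}(y).$$
Projections are nonexpansive, so all pairs $(x^k,y^{k-1})$ lie within distance $\sqrt2R$ of $(z,z)$. Let $\varphi\lesssim R$ be given by Theorem 4.1 for this ball. Put $s_k=d(x^k,x^{k+1})$ and $G_k=G(x^k,y^{k-1})$.

The Pythagorean inequality for projections [3, Theorem 2.1.12] gives
$$G_k\ge G(x^k,y^k)\ge G_{k+1}+\tfrac12s_k^2 .$$
Write $y=y^{k-1}$. For $(x',y')\in C_1\times C_2$, the convexity of $d^2$ and two applications of (9) give
$$G(x',y')-G_k\ge\langle\exp_y^{-1}x^{k-1}-\exp_y^{-1}x^k,\ \exp_y^{-1}y'\rangle .$$
Since $\exp_y^{-1}$ is nonexpansive, it follows that $|\partial G|(x^k,y^{k-1})\le s_{k-1}$.

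If $G_k>0$, the KL inequality and concavity yield $s_k^2\le2s_{k-1}(\varphi(G_k)-\varphi(G_{k+1}))$. Hence
$$s_k\le\tfrac12s_{k-1}+\varphi(G_k)-\varphi(G_{k+1}).$$
This also holds if $G_k=0$, because then $s_k=0$. Summing gives $\sum_{k\ge1}s_k\le s_0+2\varphi(G_1)$, and $s_0\le2R$. □

**Example 5.1** The hypothesis on the sets cannot be dropped, although in $\mathbb R^n$ convexity alone suffices [7]. Take the function $f$ and the arc constructed in Proposition 4.1, with $k=2$. Let $p$ be the initial point of the arc, $b$ the value of $f$ at its final point, and $r$ the distance between the two. In $\mathbb H^2\times\mathbb R$, put
$$C_1=\mathbb H^2\times\{0\},\qquad C_2=\operatorname{epi}\big(\varepsilon(f-b)\big),\qquad x^0=(p,0).$$
Then $\operatorname{dist}(x^0,C_1\cap C_2)\le r$.

On $C_1$, the map $P_{C_1}P_{C_2}$ is the proximal map of $\frac12(f-b)_+^2$ with parameter $\varepsilon^2$. The subgradient curve of this function traverses the chosen arc. By the exponential formula [3, Chapter 5], the iterates approximate this curve at every rational time, along a suitable sequence $\varepsilon\to0$. So for some $\varepsilon>0$ we have $\sum_kd(x^k,x^{k+1})\ge\frac12\sinh r$.

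## 6 Conclusion

In negative curvature, neither convexity nor algebraicity prevents gradient curves from being exponentially long. For admissible convex functions on symmetric Hadamard manifolds, the KL inequality holds on every ball with a desingularizing function of linear size, uniformly in the data. This gives linear length bounds for subgradient curves, proximal sequences and two feasibility methods.

Two questions remain open. The first is to find an explicit bound for $\kappa(M,D)$, including its dependence on the number of terms. The second is whether Theorem 4.2 holds for every nondecreasing convex outer function $\psi$. That statement would contain the Manselli–Pucci bound for convex functions as its flat case.
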